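\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\F}{\mathcal{F}}
\begin{document}

\title{Uniform Oracle Estimation, Selection and Inference for Multiple Functional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
In classical linear regression, an estimator that selects variables consistently cannot keep the optimal rate uniformly. We determine when this conflict disappears for functional predictors, allowing an arbitrary unknown joint covariance. One variational problem, posed in the operator, Hilbert--Schmidt and trace norms, gives respectively the minimax error for each coefficient, the smallest detectable coefficient, and the price of selection. We obtain a necessary and sufficient condition for the oracle property to hold uniformly, with no lower bound on the nonzero coefficients. For polynomial rates there is a dichotomy: either one data-driven estimator selects consistently and attains the exact minimax constant in every submodel, or no estimator does so with any finite constant. We also find the optimal size of honest confidence balls after selection.\\
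\textit{Keywords:} Functional linear regression, honest confidence set, minimax rate, oracle property, Schatten norm, selection consistency.

\section{Introduction}
When several curves are recorded on each unit, their effect on a scalar response is commonly described by
\begin{equation}\label{model}
Y_i=\sum_{j=1}^p\int_0^1\beta_jX_{ij}+\epsilon_i,\qquad 1\le i\le n.
\end{equation}
One would like to discard the irrelevant curves, estimate the remaining coefficients as well as if the true model were known, and report the uncertainty.

Lian (2011) combined a separate principal component analysis of each predictor with the group SCAD penalty. He proved estimation and selection consistency under conditions on eigenvalue gaps and on the dependence between predictors. He left optimal rates open, and gave only a heuristic reason for ignoring the error in the estimated eigenfunctions. Further sufficient conditions for selection appear in Kong et al.\ (2016), Mahzarnia and Song (2021) and Guo et al.\ (2023). Minimax exponents for a particular design and source class are given in arXiv:2612.20763. For one predictor much more is known, including rates (Hall and Horowitz, 2007), exact constants (Meister, 2011), adaptation (Comte and Johannes, 2012) and tests (Hilgert et al., 2013).

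The attraction of SCAD is the oracle property of Fan and Li (2001). This property concerns a fixed coefficient vector. With scalar predictors it cannot be made uniform: selection consistency inflates the maximal risk by an unbounded factor (Yang, 2005; Leeb and P\"otscher, 2008).

Here we decide, for every joint covariance, whether a uniform oracle property is possible in (\ref{model}). The answer involves three quantities $\Phi_1\le\Phi_2\le\Phi_\infty$, defined by one formula in three Schatten norms.
\begin{itemize}
\item $\Phi_\infty$ is the minimax rate for a coefficient (Theorem \ref{t1}).
\item $\Phi_1$ is the price of not knowing the model or the smoothness. Comparing it with $\Phi_\infty$ characterizes the uniform oracle property (Theorem \ref{t2}, our main result).
\item $\Phi_2$ is the detection boundary, and the price of honest confidence balls after selection (Theorem \ref{t3}).
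\end{itemize}
The lower bounds apply to procedures that know the law of the predictors. The upper bounds are attained by procedures that do not. Thus estimating the eigenfunctions costs nothing, even when eigenvalues are tied or predictors are collinear.

We build on several ideas. Near-optimality of linear estimators over a known ellipsoid, for a general design, is due to Juditsky and Nemirovski (2018) and Pathak et al.\ (2024). Exact constants go back to Pinsker (1980), and Cavalier and Tsybakov (2002) attain them adaptively in diagonal inverse problems. The quantity $\Phi_1$ is equivalent to a squared modulus of continuity (Donoho, 1994). Between-class moduli govern adaptation for linear functionals (Cai and Low, 2005); see Juditsky and Nemirovski (2022) for near-optimal aggregation over unions of convex sets. Our estimator uses the ordering principle of Lepski (1990) and the randomized splitting of Nemirovski (2000). Our tests and balls follow Hoffmann and Lepski (2002), Robins and van der Vaart (2006) and Ingster et al.\ (2012). In (\ref{model}), however, the smoothness class is defined by unknown marginal covariances, and neither it nor the loss need commute with the joint covariance. To our knowledge Theorems \ref{t2} and \ref{t3} are new in this generality even when the covariance is known.

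Section 2.1 constructs the estimator and Section 2.2 gives its properties. Sections 2.3 and 2.4 treat inference and tuning. Section 3 discusses limitations, and the proofs follow in the Appendix.

\section{Methodology and Theoretical Properties}
\subsection{Estimation of the Functional Coefficients}
The number $p$ and the law of $X=(X_1,\ldots,X_p)$ are fixed, and the units are independent copies. Since the coefficients can be treated one at a time, we state everything for $\beta_1$.

Let $\Gamma$ be the covariance operator of $X$ on $\mathbb H=(L^2[0,1])^p$. Its diagonal blocks $\Gamma_j$ have eigenvalues $\lambda_{j1}\ge\lambda_{j2}\ge\cdots$ and eigenfunctions $\phi_{jk}$. Write (\ref{model}) as $\Y=\X\beta+\epsilon$ and put $\hat\Gamma=\X^*\X/n$. We use $\|\cdot\|_q$ for the $\ell_q$ norm of the singular values, $\|\cdot\|$ for vector and operator norms, and $\Pi_V$ for orthogonal projection on $V$.

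A \emph{class} is indexed by $a=(M,\nu_1,\ldots,\nu_p)$, where $M>0$ and $1\le\nu_j\le\infty$:
\[
\Theta_a=\{A_aw:\|w\|\le1\},\qquad A_a=M\operatorname{diag}(\Gamma_1^{\nu_1},\ldots,\Gamma_p^{\nu_p}),\qquad \Gamma_j^\infty:=0.
\]
Thus $\nu_j$ is the smoothness of $\beta_j$ in the eigenbasis of $X_j$. A \emph{submodel} is obtained by changing some exponents to $\infty$. If $a\wedge b$ denotes the coordinatewise minimum, then
\begin{equation}\label{incl}
\Theta_{a\wedge b}\subset\Theta_a-\Theta_b,\qquad \Theta_a\subset\kappa\,\Theta_{a\wedge b},
\end{equation}
where $\kappa$ depends only on $a,b$ and a bound for $\|\Gamma\|$. For the first inclusion, assign each block to a class attaining the smaller exponent.

Let $B_aw=(A_aw)_1$ and $T_a=A_a\Gamma A_a$. For $m>0$ and $q\in\{1,2,\infty\}$ define
\begin{equation}\label{phi}
\Phi_q(a,m)=\sup\big\{\|B_aU\|_2^2:\ \|U\|_2\le1,\ \ m\|U^*T_aU\|_q\le1\big\},
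\end{equation}
where $U$ ranges over linear maps $\mathbb R^d\to\mathbb H$, $d\ge1$. One may think of the prior $\beta=A_aUg$ with $g$ standard normal. The first constraint limits its roughness, and the second limits the information about it in $m$ observations. Define also
\begin{align*}
r_a(m)&=\sup_{\|U\|_2\le1}\big\|B_aU(I+mU^*T_aU)^{-1/2}\big\|_2^2,\\
\omega_a(\varepsilon)&=\sup\{\|\beta_1\|^2:\beta\in\Theta_a,\ \langle\beta,\Gamma\beta\rangle\le\varepsilon\}.
\end{align*}
We omit the argument $m$ when $m=n$. All these quantities vanish if $\nu_1=\infty$, and we set $0/0=0$. We check in the Appendix that
\begin{equation}\label{facts}
\omega_a(1/m)\le\Phi_1(a,m)\le2\omega_a(1/m),\qquad \tfrac12\Phi_\infty(a,m)\le r_a(m)\le\Phi_\infty(a,m).
\end{equation}

A hat means that $\Gamma$ is replaced by $\hat\Gamma$ throughout, including in $A_a$. For a linear map $D:\mathbb R^n\to L^2$ let $\bias_a(D)=\sup_{\beta\in\hat\Theta_a}\|D\X\beta-\beta_1\|$.

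Let $\F$ be a finite or countable list of classes and $t\ge1$ an integer. We work with the first $N=\min(t,|\F|)$ classes. For these, Lemma \ref{dual} provides linear maps with
\begin{align}
\bias_a(D_a)^2+\|D_a\|_2^2&\le\hat r_a,\label{D}\\
\bias_{a\wedge b}(E_{ab})^2+t^2\|E_{ab}\|^2&\le\hat\Phi_1(a\wedge b,n/t^2).\label{E}
\end{align}
The estimator $\hat\beta_1$ is computed in four steps.
\begin{enumerate}
\item Draw $z\sim N(0,I_n)$ and put $\Y'=\Y+t^{-1/2}z$, $\Y''=\Y-t^{1/2}z$.
\item Let $V$ be spanned by all the $D_a\Y'$ and by the first $t$ left singular functions of each $D_a$. Let $W=\sum_{a,b}E_{ab}^*V\subset\mathbb R^n$.
\item Accept the class $b$ if some $\beta^\circ\in2\hat\Theta_b$ satisfies
\[\|\Pi_W(\Y''-\X\beta^\circ)\|^2\le2N^3(t+1)^2.\]
\item Take an accepted class $\hat a$ with the smallest $\hat r_b$, and its $\beta^\circ$. Set $\hat\beta_1=\Pi_V\beta_1^\circ$. If no class is accepted, set $\hat\beta_1=0$.
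\end{enumerate}
Almost all of the information goes into finding $V$. Selection then concerns only a few linear functionals, which is why its price is $\Phi_1$.

\subsection{Optimality Properties}
Two conditions are assumed throughout.
\begin{enumerate}
\item[(a1)] $EX=0$, $E\|X\|^2<\infty$, $\Gamma_1\ne0$, and $E\langle X,u\rangle^4\le C_0\langle u,\Gamma u\rangle^2$ for some $C_0$ and all $u\in\mathbb H$.
\item[(a2)] The errors are normal with mean zero and known variance, taken to be one, and are independent of the predictors.
\end{enumerate}

\begin{remark}
The moment condition is standard (Cai and Yuan, 2012). It holds for Gaussian predictors, so it does not restrict $\Gamma$. Lian's condition (c2) implies $\sum_k\langle\beta_j,\phi_{jk}\rangle^2/\lambda_{jk}^2<\infty$, so the range $\nu_j\ge1$ covers his coefficients.
\end{remark}

In all lower bounds, procedures may be randomized and may depend on the law of $X$. We first identify what an oracle who knows the class can achieve.

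\begin{theorem}\label{t1}
Let $\nu_1<\infty$ and put $\pi_n(c)=\inf_{\tilde\beta_1}\sup_{\beta\in\Theta_a}P(\|\tilde\beta_1-\beta_1\|^2>c\,r_a)$.

(a) (Rate) $\|D_a\Y-\beta_1\|^2=O_p(r_a)$ uniformly on $\Theta_a$, and $\lim_{c\downarrow0}\liminf_n\pi_n(c)=1$.

(b) (Constant) If $\Phi_1(a)=o(r_a)$, then $\pi_n(c)\to1$ for every $c<1$.
\end{theorem}

We say that $\tilde\beta_1$ has the \emph{uniform oracle property} over $\F$, with constant $C$, if
\begin{equation}\label{uop}
\sup_{\beta\in\Theta_a}P(\|\tilde\beta_1-\beta_1\|^2>C\,r_a)\to0\qquad\text{for every }a\in\F.
\end{equation}
The property is \emph{exact} if this holds for every $C>1$. For a class without $X_1$ we have $r_a=0$, and (\ref{uop}) says that $X_1$ is discarded with probability tending to one. If $r_a\to0$, it also implies that any fixed nonzero $\beta_1$ is retained. Hence (\ref{uop}) includes selection consistency.

\begin{theorem}\label{t2}
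Consider the following conditions, each required for all $a,b\in\F$:
\begin{gather}
\Phi_1(a\wedge b)=o(r_a+r_b),\label{small}\\
\sup_{t\ge1}\ \limsup_{n\to\infty}\frac{\Phi_1(a\wedge b,n/t)}{r_a+r_b}<\infty.\label{big}
\end{gather}

(a) (Selection at no cost) Under (\ref{small}), $\hat\beta_1$ tuned as in Section 2.4 has the exact uniform oracle property.

(b) (Characterization) If any estimator has the uniform oracle property with some constant, then (\ref{big}) holds. For finite $\F$ the converse is also true.

(c) (Dichotomy) Suppose $\lim_{t\to\infty}\limsup_nr_a(tn)/r_a(n)=0$ for all $a\in\F$, as is the case for polynomial rates. Then (\ref{small}) and (\ref{big}) are equivalent. Thus either $\hat\beta_1$ has the exact property, or no estimator has the property with any constant.
\end{theorem}

By Theorem \ref{t1}(b), the constant in part (a) cannot be improved by knowing the true class and the covariance. For selection among submodels the criterion is particularly simple.

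\begin{corollary}\label{cor}
Let $\F$ consist of the $2^p$ submodels of a class $\bar a$ with finite exponents. Suppose $\lambda_{1k}\asymp k^{-\alpha}$, and put $s=\alpha\nu_1$ and $\theta=2s/(2s+\alpha+1)$. The following are equivalent.

(i) Some estimator vanishes with probability tending to one uniformly on $\{\beta\in\Theta_{\bar a}:\beta_1=0\}$, and has squared error $O_p(n^{-\theta})$ uniformly on the submodel containing only $X_1$.

(ii) $\hat\beta_1$ has the exact uniform oracle property over $\F$.

(iii) $\omega_{\bar a}(\varepsilon)=o(\varepsilon^\theta)$ as $\varepsilon\downarrow0$.
\end{corollary}

\textbf{An illustration.} Let $W_1,W_2$ be independent centered Gaussian processes with common eigenfunctions $\phi_k$ and eigenvalues $k^{-\alpha}$ and $k^{-\gamma}$, where $\gamma\ge\alpha>1$. Put
\begin{equation}\label{ex}
X_1=W_1,\qquad X_2=W_1+W_2.
\end{equation}
Let $\Lambda_K$ be the joint covariance matrix of the first $K$ scores of all predictors. Here its smallest eigenvalue is of order $K^{-\gamma}$, so Lian's condition (c5) corresponds to $\gamma=\alpha$.

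\begin{proposition}\label{prop}
Let $\nu_1<\infty$. In (a)--(c) suppose $\lambda_{1k}\asymp k^{-\alpha}$, and write $s=\alpha\nu_1$ and $\psi_q(\gamma)=n^{-2s/(2s+\gamma+1-1/q)}$.

(a) Always $\Phi_q(a)\gtrsim\psi_q(\alpha)$. This order is attained if $a$ contains only $X_1$. It is also attained if $\lambda_{jk}\asymp k^{-\alpha}$ and $\nu_j\ge\nu_1$ for all $j$, and $\Lambda_K\succeq cK^{-\alpha}I$ for all $K$.

(b) If $\langle\beta,\Gamma\beta\rangle\ge cK^{-\gamma}\sum_{k\le K}\langle\beta_1,\phi_{1k}\rangle^2$ for all $\beta\in\mathbb H$ and all $K$, then $\Phi_q(a)\lesssim\psi_q(\gamma)$.

(c) In (\ref{ex}) with $\nu_1=\nu_2$, we have $\Phi_q(a)\asymp\psi_q(\gamma)$.

(d) Suppose $a$ contains only $X_1$. Then all three $\Phi_q(a)$ are of order $n^{-1}$ if $\Gamma_1$ has finite rank, and of order $n^{-2\nu_1/(2\nu_1+1)}$ if $\lambda_{1k}\asymp e^{-ck}$.
\end{proposition}

By (a), selection among submodels is free under Lian's dependence condition with common decay and smoothness. By (a) and (b), the condition in (b) with $\gamma<\alpha+1$ gives (\ref{small}) for every pair of classes. One estimator is then exact for all supports, all rational exponents and all rational radii. Part (d) recovers the classical impossibility, and shows that it persists for very smooth curves of infinite rank.

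For the submodels of the class in (c), Corollary \ref{cor} and Theorem \ref{t3} below give three regimes.
\begin{center}
\begin{tabular}{ccc}\hline
Dependence & Uniform oracle property & Honest ball of oracle order\\\hline
$\alpha\le\gamma\le\alpha+1/2$ & exact & exists\\
$\alpha+1/2<\gamma<\alpha+1$ & exact & impossible\\
$\gamma\ge\alpha+1$ & impossible & impossible\\\hline
\end{tabular}
\end{center}

\subsection{Computation and Inferences}
The operator $\hat\Gamma$ has finite rank. Thus (\ref{D}) and (\ref{E}) are obtained from finite-dimensional convex programs, and Step 3 is least squares over an ellipsoid.

For inference, fix a full model $\bar a$ with $\nu_1<\infty$ and write $\Phi_2=\Phi_2(\bar a)$. Lemma \ref{dual} gives $G$ with
\[\bias_{\bar a}(G)^2+\|G^*G\|_2\le\hat\Phi_2.\]
For any $f$ computed from $\Y'$ and the predictors, we estimate $\|f-\beta_1\|$ by
\[\hat\ell(f)=\big(\|G\Y''-f\|^2-(1+t)\|G\|_2^2\big)_+^{1/2}.\]
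Fix $0<\tau<1/2$. A random $L^2$ ball $\mathcal C$ is \emph{honest} if $\liminf_n\inf_{\beta\in\Theta_{\bar a}}P(\beta_1\in\mathcal C)\ge1-\tau$.

\begin{theorem}\label{t3}
Let $\F$ be finite, with $\Theta_a\subset\Theta_{\bar a}$ for all $a\in\F$. None of the procedures constructed below uses the law of $X$.

(a) (Detection) Consider testing $\beta_1=0$ against $\|\beta_1\|^2\ge\rho_n$ within $\Theta_{\bar a}$. If $\rho_n/\Phi_2\to\infty$, some test has both maximal error probabilities tending to zero. If $\rho_n/\Phi_2\to0$, their sum is at least $1-o(1)$ for every test, even if the null hypothesis is reduced to $\beta=0$.

(b) (Honest balls) There is an honest ball whose squared radius is $O_p(r_a+\Phi_2)$ uniformly on each $\Theta_a$. For no $a$ does an honest ball have squared radius $o_p(r_a+\Phi_2)$ uniformly on $\Theta_a$.

(c) (Inference at no cost) Suppose $\Phi_2=o(r_a)$ for all $a\in\F$ with $r_a>0$. Then an honest ball can be centered at an estimator with the exact uniform oracle property, and have squared radius at most $(1+o_p(1))r_a$ uniformly on each of these classes.
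\end{theorem}

\subsection{Tuning Parameter Selection}
Let $a,b$ range over the first $\min(t,|\F|)$ classes. Put
\[\hat\delta_t=\max_{a,b}\frac{\hat\Phi_1(a\wedge b)}{\hat r_a+\hat r_b},\]
and let $\hat\kappa_t$ be the least $\kappa\ge1$ such that $\hat\Theta_a\subset\kappa\hat\Theta_{a\wedge b}$ for all these pairs. We choose the largest integer $t\le n$ satisfying
\begin{equation}\label{tune}
(\hat\kappa_t^2+t^3)\,t^3\,\hat\delta_t\le1,
\end{equation}
and take $t=1$ if there is none. This choice depends on the predictors only.

\section{Concluding Remarks}
The results are asymptotic for each fixed law of the predictors. They assume fixed $p$, fully observed centered curves and normal errors of known variance. We have not treated a diverging number of predictors, and we make no claim about finite sample performance.

The integrated loss is essential. If $w\mapsto\beta_1(x_0)$ is a bounded functional, our lower bound proofs apply with $B_a$ equal to that functional. It has rank one, so the three quantities in (\ref{phi}) coincide. An honest pointwise interval therefore has at least the order of length required by the full model, even at $\beta=0$, in line with Low (1997).

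Finally, Lian's application uses derivatives of one curve as separate predictors; see also Hooker and Shang (2020). Suppose $X_2=X_1'$ and the full class contains $(f',f)$ for some nonzero $f$ with $f(0)=f(1)=0$. Integration by parts gives $\omega_{\bar a}(0)>0$. In the setting of Corollary \ref{cor}, no rule for choosing between the two orders then has the uniform oracle property.

\section*{Appendix}
We drop the class subscript when it is clear, and write $J=nT$ and $J'=nA\hat\Gamma A$. By homogeneity,
\begin{equation}\label{mod}
\|Bw\|^2\le\omega(1/m)\big(\|w\|^2+m\langle w,Tw\rangle\big).
\end{equation}
Summing over the columns of $U$ gives $\Phi_1\le2\omega$, and taking one column gives $\Phi_1\ge\omega$. If $\|U\|_2\le1$, then $U(I+mU^*TU)^{-1/2}$ is feasible for $\Phi_\infty$, so $r\le\Phi_\infty$. If $U$ is feasible for $\Phi_\infty$, then $I+mU^*TU\preceq2I$, so $r\ge\Phi_\infty/2$. This proves (\ref{facts}).

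For $t\ge1$, replacing $m$ by $m/t$ multiplies $\Phi_q$ and $r$ by a factor in $[1,t]$. In particular, all of them are at least $c/n$ at $m=n$ when $\nu_1<\infty$.

The first lemma constructs the linear maps. The second removes the effect of estimating the covariance.

\begin{lemma}\label{dual}
Let $1/q+1/q'=1$ and $v\ge1$. There is a linear map $D$ with
\[\bias_a(D)^2+v\|D^*D\|_{q'}\le\hat\Phi_q(a,n/v).\]
There is also a map satisfying (\ref{D}).
\end{lemma}
\textit{Proof.} Put $F=\X\hat A$. We may restrict $w$ and the values of $D$ to the finite-dimensional ranges of $\hat A$ and $\hat B$. For independent $w\sim N(0,\Omega)$ and $e\sim N(0,S)$ let
\[
h(D;\Omega,S)=E\|\hat Bw-D(Fw+e)\|^2=\tr\{(\hat B-DF)\Omega(\hat B-DF)^*\}+\tr(DSD^*).
\]
This is convex in $D$ and linear in $(\Omega,S)$. Its maximum over the compact convex set $\{\Omega,S\succeq0,\ \tr\Omega\le1,\ \|S\|_q\le v\}$ is the left side of the claim.

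Its minimum over $D$ is $\tr(\hat B\Sigma\hat B^*)$, where $\Sigma$ is the conditional covariance of $w$ given $Fw+e$. We have $\Sigma\preceq\Omega$. Moreover $F\Sigma F^*$ is the conditional covariance of $e$, so $F\Sigma F^*\preceq S$. Therefore $U=\Sigma^{1/2}$ is feasible for $\hat\Phi_q(a,n/v)$. The minimax theorem proves the claim, the minimum being attained by coercivity.

For (\ref{D}), fix $S=I$. Then $\Omega=UU^*$ gives $\Sigma=U(I+U^*F^*FU)^{-1}U^*$, and the same argument applies. $\Box$

\begin{lemma}\label{transfer}
For each class there is $\eta=\eta_n\to0$ such that the following hold on an event that depends only on the predictors and has probability tending to one.

(i) $-\eta(I+J)\preceq J'-J\preceq\eta(I+J)$.

(ii) For every $\beta\in\Theta$ there is $\beta^\dagger\in(1+\eta)\hat\Theta$ with $\sqrt n\|\beta^\dagger-\beta\|+\|\X(\beta^\dagger-\beta)\|\le\eta$.

(iii) $\hat r$ and $\hat\Phi_q(a,n/v)$, for all $v\ge1$, are within a factor $1\pm\eta$ of their population values.
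\end{lemma}
\textit{Proof.} We have $\Gamma\preceq p\operatorname{diag}(\Gamma_j)$ and $\lambda_{jk}\le\tr\Gamma_j/k$. So the $k$th eigenvalue of $T$ is $O(k^{-3})$, and $d_n=\tr\{J(I+J)^{-1}\}=O(n^{1/3})$. For $Z=(I+J)^{-1/2}AX$, condition (a1) and Minkowski's inequality give $E\|Z\|^4\le C_0(d_n/n)^2$. Hence
\[E\|(I+J)^{-1/2}(J'-J)(I+J)^{-1/2}\|_2^2\le nE\|Z\|^4=O(n^{-1/3}),\]
which proves (i).

Next consider a block with $\nu=\nu_j<\infty$, and let $\Delta=\hat\Gamma_j^\nu-\Gamma_j^\nu$. If $(\lambda,\phi)$ and $(\hat\lambda,\hat\phi)$ are any eigenpairs of $\Gamma_j$ and $\hat\Gamma_j$, then
\[
|\langle\phi,\Delta\hat\phi\rangle|=|\hat\lambda^\nu-\lambda^\nu|\,|\langle\phi,\hat\phi\rangle|\le L\,|\langle\phi,(\hat\Gamma_j-\Gamma_j)\hat\phi\rangle|,
\]
where $L=\nu\max(\|\Gamma_j\|,\|\hat\Gamma_j\|)^{\nu-1}=O_p(1)$. Summing over eigenbases, every spectral projection $Q$ of $\Gamma_j$ satisfies $\|Q\Delta\|_2\le L\|Q(\hat\Gamma_j-\Gamma_j)\|_2$. Also
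\[nE\|Q(\hat\Gamma_j-\Gamma_j)\|_2^2\le E(\|QX_j\|^2\|X_j\|^2)<\infty.\]
Let $Q_n$ project on the eigenvalues exceeding $n^{-1/(4\nu)}$, and put $R_j=I+\Gamma_j^{-\nu}Q_n\Delta$. Then $\|R_j-I\|=O_p(n^{-1/4})$. Since $(I-Q_n)X_j\to0$ almost surely, dominated convergence gives
\[\|\hat\Gamma_j^\nu-\Gamma_j^\nu R_j\|=\|(I-Q_n)\Delta\|=o_p(n^{-1/2}).\]
Take $R_j=I$ on the other blocks and $R=\operatorname{diag}(R_j)$. Then $\tilde A=\hat AR^{-1}$ satisfies $\|\tilde A-A\|=o_p(n^{-1/2})$. As $\|\X\|=O_p(\sqrt n)$, part (ii) follows with $\beta=Aw$ and $\beta^\dagger=\tilde Aw$.

In (iii) we may assume $\nu_1<\infty$, since otherwise both sides vanish. Substituting $R^{-1}U$ for $U$ changes $\|U\|_2$ by a factor $1+o_p(1)$. Multiplying $U$ by $c\le1$ reduces each objective by at most the factor $c^2$. So we may replace $\hat A$ by $\tilde A$.

Since $\|\X(\tilde A-A)\|=o_p(1)$, part (i) also holds for $\tilde J=n\tilde A^*\hat\Gamma\tilde A$, with a larger $\eta\to0$. For $\|U\|_2\le1$ it follows that $I+U^*\tilde JU$ lies between $(1\pm\eta)(I+U^*JU)$, and that
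\[\big|\,\|U^*\tilde JU\|_q-\|U^*JU\|_q\big|\le\eta(1+\|U^*JU\|_q).\]
So we may replace $\tilde J$ by $J$. Finally, replacing the first block of $\tilde A$ by $B$ changes the square root of each objective by $o_p(n^{-1/2})$. This is negligible because the suprema are at least $c/n$. $\Box$\\

By (ii), the conditional laws of the data under $\beta$ and $\beta^\dagger$ are within $\eta$ in total variation. Also $\|\beta_1^\dagger-\beta_1\|^2=o(r_a)$ if $\nu_1<\infty$, and $\beta_1^\dagger=\beta_1=0$ otherwise. It therefore suffices to prove the upper bounds of Theorems \ref{t1} and \ref{t2} conditionally on the predictors, for coefficients in $(1+\eta)\hat\Theta_a$.

We use two facts about a centered Gaussian vector $\xi$. By Anderson's inequality, $P(\|\xi+f\|\le x)\le P(\|\xi\|\le x)$ for every fixed $f$, and the right side decreases as the covariance increases. Also
\begin{equation}\label{ball}
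P(\|\xi\|^2\le uE\|\xi\|^2)\le\sqrt{eu}.
\end{equation}
Indeed, if $E\|\xi\|^2=1$ then $E\exp\{-\|\xi\|^2/(2u)\}\le(1+1/u)^{-1/2}$, and Markov's inequality applies.\\

\textbf{Proof of Theorem \ref{t1}.} The upper bound follows from (\ref{D}) and Lemma \ref{transfer}.

For $\|U\|_2\le1$ put $\Sigma(U)=BU(I+U^*JU)^{-1}U^*B^*$. Use the prior $\beta=\delta AUg$, with $0<\delta<1$. On the event of Lemma \ref{transfer}, the posterior of $\beta_1$ is Gaussian with covariance at least $\delta^2\Sigma(U)/(1+\eta)$. Hence, for $\xi\sim N(0,\Sigma(U))$,
\begin{equation}\label{bayes}
\pi_n(c)\ge P\{\delta^2\|\xi\|^2>(1+\eta)cr\}-P(\delta\|Ug\|>1)-o(1).
\end{equation}
Choose $U$ with $\tr\Sigma(U)=(1-o(1))r$. By (\ref{ball}), the right side is at least $1-\sqrt{ec}/\delta-\delta^2-o(1)$. Letting $c\downarrow0$ and then $\delta\downarrow0$ proves (a).

For (b), rotate $U$ so that its columns are orthogonal with decreasing norms. Let $U_k$ be obtained by setting the first $k$ columns to zero. The operator $\Sigma(U)$ is the covariance of $BUg$ given $(U^*JU)^{1/2}g$ plus standard normal noise. Passing to $\Sigma(U_k)$ amounts to conditioning on $g_1,\ldots,g_k$ as well. So $\Sigma(U)-\Sigma(U_k)$ is positive semidefinite with rank at most $k$.

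For a unit vector $x$, the single column $U(I+U^*JU)^{-1/2}x$ is feasible for $\Phi_1$. Hence $\|\Sigma(U)\|\le\Phi_1$, and
\[\tr\Sigma(U_k)\ge\tr\Sigma(U)-k\Phi_1.\]
Take $k\to\infty$ with $k\Phi_1=o(r)$, and apply (\ref{bayes}) to $U_k$. Now $E\|\xi\|^2=(1-o(1))r$ and $\operatorname{Var}\|\xi\|^2\le2\Phi_1r=o(r^2)$. Also $E\|U_kg\|^2\le1$ and $\operatorname{Var}\|U_kg\|^2\le2/k$. Thus $\pi_n(c)\to1$ whenever $c<\delta^2<1$. $\Box$\\

\textbf{Proof of Theorem \ref{t2}.} Condition on the predictors. Let $a$ be among the first $N$ classes, and let $\beta\in(1+\eta)\hat\Theta_a$ with $\eta\le1$. The vectors $\Y'$ and $\Y''$ are independent, with noise variances $1+1/t$ and $1+t$. If some class is accepted, then with $u=\beta^\circ-\beta$,
\begin{equation}\label{pyth}
\|\hat\beta_1-\beta_1\|^2=\|(I-\Pi_V)\beta_1\|^2+\|\Pi_Vu_1\|^2.
\end{equation}

Let $Q$ project on the first $t$ left singular functions of $D_a$. The space $V$ contains $D_a\Y'$ and the range of $Q$, so
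\[\|(I-\Pi_V)\beta_1\|\le Z:=\|(I-Q)(D_a\Y'-\beta_1)\|.\]
By (\ref{D}), $EZ\le(1+\eta+1/t)\hat r_a^{1/2}$ and $\|(I-Q)D_a\|^2\le\hat r_a/t$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}Z\le2\hat r_a/t$. Thus $Z\le(1+\eta+2t^{-1/4})\hat r_a^{1/2}$ with probability at least $1-2t^{-1/2}$.

The space $W$ is independent of $\Y''$ and has dimension at most $N^3(t+1)$. By Chebyshev's inequality for a chi-squared variable, $\beta$ itself satisfies the inequality in Step 3 with probability at least $1-2/t$. On this event $a$ is accepted, and
\[\hat r_{\hat a}\le\hat r_a,\qquad u\in4\hat\kappa_t\hat\Theta_{a\wedge\hat a},\qquad\|\Pi_W\X u\|^2\le32N^3t^2.\]
The definition of $W$ gives $\Pi_VE_{a\hat a}=\Pi_VE_{a\hat a}\Pi_W$. Therefore
\[\|\Pi_Vu_1\|\le\|u_1-E_{a\hat a}\X u\|+\|E_{a\hat a}\|\,\|\Pi_W\X u\|.\]
Apply (\ref{E}) and the Cauchy--Schwarz inequality, and substitute in (\ref{pyth}). With conditional probability at least $1-4t^{-1/2}$,
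\begin{equation}\label{master}
\|\hat\beta_1-\beta_1\|^2\le(1+\eta+2t^{-1/4})^2\hat r_a+32(\hat\kappa_t^2+N^3)\max_{b:\,\hat r_b\le\hat r_a}\hat\Phi_1(a\wedge b,n/t^2),
\end{equation}
where $b$ ranges over the first $N$ classes. The right side is zero if $a$ has $\nu_1=\infty$.

(a) Under (\ref{small}), Lemma \ref{transfer} and (\ref{incl}) show that the left side of (\ref{tune}) tends to zero in probability for each fixed $t$. So the selected $t$ tends to infinity in probability, and any fixed $a$ is among the first $N$ classes with probability tending to one. The maximum in (\ref{master}) is at most $2t^2\hat\delta_t\hat r_a$. By (\ref{tune}), the last term is then at most $64\hat r_a/t$. Lemma \ref{transfer} for the class $a$ completes the proof.

(b) Suppose $\F$ is finite and (\ref{big}) holds. Choose deterministic integers $t_n\to\infty$ so slowly that $\Phi_1(a\wedge b,n/t_n^2)=O(r_a+r_b)$ for all pairs. Then (\ref{master}) and Lemma \ref{transfer} give (\ref{uop}).

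Conversely, suppose $\tilde\beta_1$ satisfies (\ref{uop}), and fix $t$. By (\ref{facts}) there is $u\in\Theta_{a\wedge b}$ with
\[\langle u,\Gamma u\rangle\le t/n,\qquad\|u_1\|^2\ge\Phi_1(a\wedge b,n/t)/3.\]
By (\ref{incl}), $u=\beta-\beta'$ with $\beta\in\Theta_a$ and $\beta'\in\Theta_b$. For every event $\mathcal E$, the Cauchy--Schwarz inequality gives
\[P_{\beta'}(\mathcal E\mid\X)\le P_\beta(\mathcal E\mid\X)^{1/2}\exp(\|\X u\|^2/2),\]
and $E\|\X u\|^2\le t$. Hence $\{\|\tilde\beta_1-\beta_1\|^2\le Cr_a\}$ has probability tending to one under $\beta'$ too. It eventually intersects $\{\|\tilde\beta_1-\beta_1'\|^2\le Cr_b\}$, and so
\begin{equation}\label{nec}
\Phi_1(a\wedge b,n/t)\le6C(r_a+r_b)\quad\text{for all large }n.
\end{equation}
This proves (\ref{big}). Note that the second event needed only probability at least $1/2$ under $\beta'$.

(c) Since $\Phi_1(\cdot,n/t)\le t\Phi_1(\cdot,n)$, condition (\ref{small}) implies (\ref{big}). Conversely, let $C'$ be the supremum in (\ref{big}). Taking $n=tm$ with integer $t$ gives
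\[\limsup_m\frac{\Phi_1(a\wedge b,m)}{r_a(m)+r_b(m)}\le C'\limsup_m\frac{r_a(tm)+r_b(tm)}{r_a(m)+r_b(m)}.\]
The right side tends to zero as $t\to\infty$. $\Box$\\

\textbf{Proof of Corollary \ref{cor}.} Let $b$ be the submodel containing only $X_1$, and $a$ the submodel containing all other predictors. Then $a\wedge b=\bar a$ and $r_a=0$, and $r_b\asymp n^{-\theta}$ by Proposition \ref{prop}(a).

Under (i), the argument for (\ref{nec}) applies with $C$ independent of $t$. Taking $n=tm$ yields $\limsup_mm^\theta\Phi_1(\bar a,m)\lesssim t^{-\theta}$ for every integer $t$, which gives (iii).

Every submodel has $\Phi_1\le\Phi_1(\bar a)$, and every submodel containing $X_1$ has $r\ge r_b$. So (iii) implies (\ref{small}), and hence (ii). Clearly (ii) implies (i). $\Box$\\

\textbf{Proof of Theorem \ref{t3}.} We have $\|G\|^2\le\hat\Phi_2$. By Lemma \ref{transfer}, with probability tending to one,
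\[\sup_{\beta\in\Theta_{\bar a}}\|G\X\beta-\beta_1\|\le(1+2\eta)\hat\Phi_2^{1/2}+\eta n^{-1/2}\le2\hat\Phi_2^{1/2}.\]
Condition on such predictors and on $f$. Put $v=(1+t)\hat\Phi_2$ and $h=\|G\X\beta-f\|$. The statistic $S=\|G\Y''-f\|^2-(1+t)\|G\|_2^2$ has mean $h^2$ and variance at most $4vh^2+2v^2$. Also
\[(S_+^{1/2}-h)^2\le\min\{|S-h^2|,\ (S-h^2)^2/h^2\}.\]
Use the first bound if $h^2\le v$ and the second otherwise. This gives $E(S_+^{1/2}-h)^2\le6v$, and therefore
\begin{equation}\label{loss}
E\{\hat\ell(f)-\|f-\beta_1\|\}^2\le20(1+t)\hat\Phi_2.
\end{equation}

(a) Take $t=1$ and reject when $\hat\ell(0)>\sqrt{\rho_n}/2$. The upper bound follows from (\ref{loss}).

For the lower bound, take $U$ feasible for $\Phi_2$ with $\|BU\|_2^2\ge\Phi_2/2$, and use the prior $\beta=\delta AUg$. By (\ref{ball}), its mass outside the alternative is at most $\delta^2+o(1)$. Given the predictors, $\Y$ is centered normal with covariance eigenvalues $1+x_i$, where $x_i\ge0$. By Lemma \ref{transfer}(i),
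\[\textstyle\sum_ix_i^2=\delta^4\|U^*J'U\|_2^2\le\delta^4(1+2\eta)^2.\]
Its Kullback--Leibler divergence from $N(0,I)$ is $\frac12\sum_i\{x_i-\log(1+x_i)\}\le\frac14\sum_ix_i^2$. Hence the total variation distance is at most $\delta^2+o(1)$, and the sum of errors is at least $1-2\delta^2-o(1)$. Let $\delta\downarrow0$.

(b) Take $t=1$. Center the ball at the $f\in\{D_a\Y':a\in\F\}$ minimizing $\hat\ell$, and use the radius $\hat\ell(f)+(40|\F|\hat\Phi_2/\tau)^{1/2}$. Honesty follows from (\ref{loss}), Markov's inequality and a union bound. On $\Theta_a$ the radius is at most
\[\|D_a\Y'-\beta_1\|+O_p(\Phi_2^{1/2})=O_p\{(r_a+\Phi_2)^{1/2}\}.\]

Suppose an honest ball had squared radius $o_p(r_a+\Phi_2)$ on $\Theta_a$. Along a subsequence with $r_a\ge\Phi_2$, its center would contradict Theorem \ref{t1}(a). Along a subsequence with $r_a<\Phi_2$, choose $\rho_n=o(\Phi_2)$ such that the squared radius is $o_p(\rho_n)$ at $\beta=0$. Reject $\beta=0$ when the ball contains a point of squared norm at least $\rho_n$. Both errors are at most $\tau+o(1)$, contradicting (a).

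(c) We may assume that some $r_a>0$. Split with $t=\lceil(\min_a\hat r_a/\hat\Phi_2)^{1/2}\rceil$, the minimum being over such classes. Then $t\to\infty$ in probability and $t\hat\Phi_2=o_p(r_a)$ for each of them.

By (\ref{incl}), $\Theta_{a\wedge b}\subset2\Theta_{\bar a}$. So (\ref{facts}) gives $\Phi_1(a\wedge b)\le8\Phi_2$, and (\ref{small}) holds. Let $f$ be the estimator of Section 2.1 computed from $\Y'$, with fresh randomization and its own tuning integer. For this we divide $\Y'$ and $\X$ by $(1+1/t)^{1/2}$ and leave the sets $\hat\Theta_a$ unchanged. This restores unit noise variance and changes each $\hat r$ and $\hat\Phi_1$ by a factor $1+o_p(1)$. By (\ref{master}), $f$ has the exact property. By (\ref{loss}), the radius $\hat\ell(f)+\{20(1+t)\hat\Phi_2/\tau\}^{1/2}$ has the required coverage and size. $\Box$\\

\textbf{Proof of Proposition \ref{prop}.} We first show that, for every $K$,
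\begin{equation}\label{interp}
\Phi_q(a)\le2\omega_a(K^{1-1/q}/n)+M^2\lambda_{1,K+1}^{2\nu_1}.
\end{equation}
Let $Q$ project on $\phi_{11},\ldots,\phi_{1K}$, and let $U$ be feasible. Then $\|(I-Q)BU\|_2^2$ is at most the last term. Let $\Pi$ project on the row space of $QBU$, which has dimension at most $K$. Then $\|QBU\|_2\le\|BU\Pi\|_2$, and H\"older's inequality gives $\tr(\Pi U^*TU\Pi)\le K^{1-1/q}/n$. Applying (\ref{mod}) to the columns of $U\Pi$ proves (\ref{interp}).

Under the hypothesis of (b), every $\beta\in\Theta_a$ satisfies
\begin{equation}\label{stab}
\|\beta_1\|^2\lesssim K^\gamma\langle\beta,\Gamma\beta\rangle+K^{-2s}.
\end{equation}
Taking $K=\lceil n^{1/(2s+\gamma+1-1/q)}\rceil$ in (\ref{interp}) proves (b).

If $a$ contains only $X_1$, then (\ref{stab}) holds with $\gamma=\alpha$. In the other case of (a), let $\beta^K$ keep the first $K$ coefficients of each block. Since $\Gamma\preceq p\operatorname{diag}(\Gamma_j)$,
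\[\|\beta^K\|^2\lesssim K^\alpha\langle\beta^K,\Gamma\beta^K\rangle\lesssim K^\alpha\big(\langle\beta,\Gamma\beta\rangle+K^{-\alpha-2s}\big),\]
so (\ref{stab}) again holds with $\gamma=\alpha$. In (\ref{ex}), writing $b_{jk}=\langle\beta_j,\phi_k\rangle$,
\[\langle\beta,\Gamma\beta\rangle=\sum_k\{k^{-\alpha}(b_{1k}+b_{2k})^2+k^{-\gamma}b_{2k}^2\}\ge\tfrac12\sum_kk^{-\gamma}b_{1k}^2,\]
so (b) applies. This proves the upper bounds in (a) and (c).

For the lower bound in (c), take $K$ as above. Let $U$ have columns $u_k$, $K<k\le2K$, with $Au_k=cK^{-s-1/2}(\phi_k,-\phi_k)$. Then $\|U\|_2\lesssim c$, and $U^*TU$ is diagonal with entries at most $c^2K^{-2s-1-\gamma}$. So $U$ is feasible for small $c$, and $\|BU\|_2^2=c^2K^{-2s}$. For (a), use $(\phi_{1k},0,\ldots,0)$ and $\gamma=\alpha$.

In (d), the constraint for $\Phi_\infty$ gives $\|U^*B^*\phi_{1k}\|^2\le1/(n\lambda_{1k})$. Hence
\[\Phi_\infty\le\sum_{k\le K}(n\lambda_{1k})^{-1}+M^2\lambda_{1,K+1}^{2\nu_1}.\]
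In the finite rank case, take $K$ equal to the rank and recall that $\Phi_1\ge c/n$. In the exponential case, choose $\lambda_{1K}\asymp n^{-1/(2\nu_1+1)}$. A small multiple of the single column $(\phi_{1K},0,\ldots,0)$ gives the matching lower bound for $\Phi_1$. $\Box$

\end{document}
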